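# Limits to Predicting the Breakdown of Firing Patterns in Inhibitory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling heterogeneity deforms the synchronous state of pulse-coupled oscillators into a periodic firing pattern, which may be lost at a critical disorder strength. We ask how complicated the route to this loss can be when the connectivity and the structure of the heterogeneity are fixed. We consider inhibitory networks in which some oscillator reaches all others, with a delay below half the free period and an analytic concave interaction function, and we prove a dichotomy. For leaky integrate-and-fire oscillators the firing order changes only polynomially often in the network size $N$, and for rational parameters the critical disorder is computable in polynomial time. For every other such interaction function, we construct networks of bounded in-degree in which selected oscillators approximate any continuous path of patterns that starts at synchrony and stays narrower than the delay. We also construct networks whose pattern is lost and regained exponentially often. For these oscillators it is NP-hard to tell whether the critical disorder is exponentially small in $N$ or the pattern survives every admissible disorder.

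---

Networks of pulse-coupled oscillators are a standard setting for asking how wiring and coupling strengths determine the timing of events [1,2]. With delayed inhibition and equal total input to each unit, they have a stable synchronous state on very general graphs [3]. Denker, Timme, Diesmann, Wolf and Geisel [4] found that heterogeneous couplings turn this state into a periodic firing pattern. In their simulations of random networks, the structure of the heterogeneity fixes the firing order and the pattern widens as the disorder grows. It breaks down at one critical strength, when pulses begin to reach oscillators that have not yet fired. They predicted and designed patterns to first order in the disorder. Later work found all couplings that realize one prescribed pattern exactly [5], and proved that generic periodic orbits of such inhibitory networks are stable [6]. These results concern one coupling matrix at a time. They leave open how far prediction and design extend along the whole route from synchrony to breakdown.

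Here we show that design extends from one pattern to a whole path of patterns, selected by the disorder strength alone, if auxiliary oscillators are allowed. The same construction rules out efficient prediction of the critical disorder in general networks, even very roughly, unless P = NP. Among analytic concave interaction functions, the leaky integrate-and-fire model is the only exception to this hardness. The construction borrows two known ideas: computing with firing times [7], and producing exponentially many oscillations by iterating a tent map [8]. The main task is to implement them in an autonomous network of identical oscillators, and to amplify the result to the scale of the delay.

We use the model of [4]. Each of $N$ phases grows at unit speed. On reaching 1 it is reset to 0 and emits a pulse. If $C_{ij}=1$, the pulse of $j$ reaches $i$ after a delay $\tau\in(0,\frac12)$ and changes its phase $\phi$ to $H_{\varepsilon_{ij}}(\phi)$, where

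$$H_\varepsilon(\phi)=U^{-1}(U(\phi)+\varepsilon),\qquad \varepsilon_{ij}=\frac{C_{ij}}{k_i}\,(-w+\Delta J_{ij}).\tag{1}$$

Here $k_i\ge1$ is the number of inputs of $i$, there are no self-connections, and $J_{ij}\in[-1,1]$. The disorder strength $\Delta$ (called $\Delta\varepsilon$ in [4]) ranges over $[0,w)$, so all couplings are inhibitory. A *network* is a pair $(C,J)$. All networks below have a *root*, an oscillator with a directed path to every other.

The function $U$ is real-analytic near an interval $[\phi_-,1]$, with $U(\phi_-)=-2w$, $U(0)=0$, $U(1)=1$ and $U'>0>U''$. The two standard examples are

$$U_{\rm IF}(\phi)=\frac{1-e^{-\beta\phi}}{1-e^{-\beta}},\qquad U_b(\phi)=\frac{\ln(1+(e^b-1)\phi)}{b},$$

with $\beta,b>0$. The second is the one simulated in [4]. The decreasing function $f(V)=U'(U^{-1}(V))$ is affine exactly when $U$ is of the leaky integrate-and-fire form $U_{\rm IF}$.

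A *pattern* is a solution in which oscillator $i$ fires at the times $-x_i+\mathbb ZT$ and

$$0<s_{ij}:=\tau+x_i-x_j<T\qquad\text{whenever }C_{ij}=1.\tag{2}$$

The left inequality says that no oscillator is critical in the sense of [4]. The *extent* of the pattern is $\max x_i-\min x_i$. The *critical disorder* $\Delta_c$ is the infimum of the strengths at which no pattern exists, with $\Delta_c=w$ if there are none. We check below that a pattern is unique up to time shift and asymptotically stable.

The letters $B$ and $c$ denote positive constants that may change from line to line. They depend only on $U,\tau,w$ and the bound on the in-degrees. In the first three theorems, **$U$ is any function as above that is not of the form $U_{\rm IF}$**. The constructed networks have in-degrees bounded in terms of $U,\tau,w$, and at most two for $U_b$.

**Theorem 1.** *Let $\gamma_1,\dots,\gamma_n:[0,w]\to[0,\tau)$ be continuous with $\gamma_l(0)=0$, and let $\delta>0$. There is a network with marked oscillators $0,\dots,n$ that has a pattern for every $\Delta\in[0,w)$, with*

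$$|x_0-x_l-\gamma_l(\Delta)|\le\delta\qquad(1\le l\le n).$$

*Its extent is within $\delta$ of $\max_l\gamma_l(\Delta)$.*

**Theorem 2.** *For all integers $v\ge1$ and $n\ge2$ there are networks with each of the following behaviors as $\Delta$ increases.*

*(a) $N\le Bv$, a pattern of extent below $\tau$ always exists, and one phase difference alternates at least $2^v$ times between values above $c$ and below $-c$.*

*(b) $N\le Bv$, and the pattern disappears and returns at least $2^v$ times.*

*(c) $N\le Bn^3\ln n$, a pattern of extent below $\tau$ always exists, and $n$ marked oscillators take all $n!$ firing orders.*

**Theorem 3.** *Fix $U,\tau,w$. For networks of bounded in-degree with rational $J$, it is NP-hard to distinguish $\Delta_c=w$ from $\Delta_c\le e^{-cN}$.*

The last theorem shows in which respects these statements are sharp.

**Theorem 4.** *(a) For every $U$ and bounded in-degree, $\Delta_c\ge e^{-BN}$.*

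*(b) For $U_b$ and bounded in-degree, $[0,w)$ splits into at most $e^{BN}$ points and intervals on which the existence of a pattern and its firing order are constant.*

*(c) For $U_{\rm IF}$ and arbitrary in-degrees, $O(N^8)$ points and intervals suffice, and two given oscillators exchange order at most $N^2$ times. If $w$, $e^\beta$, $e^{\beta\tau}$ and $J$ are rational, $\Delta_c$ can be computed in time polynomial in the input length and the number of digits required.*

We begin with the event-by-event description used in [3,4]. Suppose an oscillator receives pulses $\varepsilon_1,\dots,\varepsilon_k$ at times $s_1\le\dots\le s_k$ after firing. It fires again after the time

$$\Theta=s_k+1-\phi_k,\qquad \phi_n=H_{\varepsilon_n}(\phi_{n-1}+s_n-s_{n-1}),\qquad\phi_0=s_0=0.$$

To compare solutions, continue $U$ beyond 1 as a $C^2$ function with $U'>0>U''$. Then $\Theta$ is defined for all nonnegative arrival times. It is continuous across changes of their order, because simultaneous jumps commute. The derivative $H_n'$ of the $n$th jump lies in $(0,1)$, and

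$$\frac{\partial\Theta}{\partial s_n}=(1-H_n')\prod_{l>n}H_l'>0,\qquad \sum_n\frac{\partial\Theta}{\partial s_n}<1.\tag{3}$$

A pattern satisfies $\Theta_i=T$ for all $i$. Its period is at most $(1+2w)/f(1)$, since the potential $U(\phi)$ rises at rate at least $f(1)$ between pulses. Conversely, a solution of $\Theta_i=T$ with all $s_{ij}\in(0,1)$ is a pattern, because no phase can reach threshold before the last arrival.

Let $(x,T)$ and $(x',T')$ be two patterns. At an oscillator maximizing $x_i-x_i'$, Eq. (3) gives $T\ge T'$. By symmetry $T=T'$, and then every input of a maximizer is a maximizer. The same holds for minimizers. A root is therefore both, so $x-x'$ is constant. This proves uniqueness.

Stability follows from the averaging argument of [3,4,6]. By (3), the return map $x_i\mapsto x_i+T-\Theta_i$ multiplies the difference of two nearby orbits by a stochastic matrix. Its entries on the diagonal and on all connections are bounded away from zero. A product of $N$ such matrices has a positive column at a root. It thus contracts the *spread* of the difference, its maximum minus its minimum.

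The same argument proves Theorem 4(a). For $\Delta\le w/2$, bounded in-degree and extents below $\tau$, the entries just mentioned are at least $c$. Iterate from $x=0$. The first increment has spread at most $B\Delta$, and later increments shrink by $1-c^N$ every $N$ periods. Their spreads sum to at most $BNc^{-N}\Delta$. If this is below $\tau/2$, the iteration converges, modulo time shifts, to a pattern.

Which operations can a periodically firing oscillator perform on the phases of its inputs? Write the period as $T=\tau+\mu+1-H_{-w}(\tau+\mu)$, so that $\mu=0$ gives the synchronous period. We treat $\mu$ as a small free parameter and determine it later. Put $\tau'=H_{-w}(\tau)<\tau$. We use three kinds of oscillators.

A *relay* has one input and $J=0$. Its phase is that of its input plus $\mu$. We arrange oscillators in consecutive layers and subtract $t\mu$ from the phases in layer $t$. In these *corrected phases* a relay copies its input exactly. Relays serve to equalize path lengths and to supply several distinct copies of one signal.

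A *shifter* has one input, with heterogeneity $J$. It adds $d_\mu(J\Delta)$ to the corrected phase. By the implicit function theorem $d_\mu(y)$ is analytic for small $y$ and $\mu$, and $d_\mu(0)=0$. The function $d=d_0$ is determined by

$$y=w+U(\tau'+d)-U(\tau+d).\tag{4}$$

Thus $d'(0)>0$ and $d_\mu(y)=d(y)(1+O(\mu))$.

A *gate* has $k$ inputs, all with $J=0$. If they coincide, it acts as a relay. By (3) and the mean value theorem, its corrected phase in any pattern is therefore an average of those of its inputs, with weights at least $c$. For inputs $x_{(1)}\ge\dots\ge x_{(k)}$ of small spread $\rho$, Taylor expansion gives the output

$$\sum_{n=1}^k\pi_nx_{(n)}+O(\rho^2+\rho|\mu|),\qquad \pi_n=\frac{f(V_n)-f(V_{n-1})}{f(V_k)-f(V_0)},\tag{5}$$

where $V_n=U(\tau)-nw/k$.

That such weights depend on the order of arrival, and that this dependence vanishes for $U_{\rm IF}$, is known from the stability analysis of synchrony [3]. If all $\pi_n$ were equal for every $k$, then $f$ would be affine on an interval, and hence everywhere. So for $U$ not of the form $U_{\rm IF}$ we can fix a gate with

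$$\pi_{n_*}\ne\pi_{n_*+1}\quad\text{for some }n_*.\tag{6}$$

This is the only place where $U_{\rm IF}$ is excluded. For $U_b$ the function $f$ is strictly convex, and $k=2$ works.

Equation (5) is accurate only for small signals, so we next build an *attenuator*. This is a gate that takes a rational fraction $\chi\in(0,1)$ of its inputs from a signal and the rest from a reference. If the signal leads the reference by $y\in[0,\tau-|\mu|)$, the intermediate value theorem gives an output that leads it by some $\Gamma_\mu(y)\in[0,y]$. This function is analytic in $(y,\mu)$, continues analytically through $y=0$, and has slope between $c$ and some $\lambda<1$.

Write $\Gamma=\Gamma_0$ and $p=\Gamma'(0)$. For small $\mu$ with $m|\mu|\le1$, a chain of $m$ attenuators with a common reference gives

$$\Gamma_\mu^m(y)=p^m\psi(y)\,[1+O(\lambda^m+m|\mu|)],\tag{7}$$

uniformly on compact subsets of $[0,\tau)$. To see this, write $p^{-m}\Gamma_\mu^m(y)$ as $y$ times the product of the ratios $\Gamma_\mu(y_i)/(py_i)$ along the iterates $y_i$. At $\mu=0$ these ratios are $1+O(\lambda^i)$, and their infinite product defines $\psi(y)/y$. Changing $\mu$ alters each iterate and each ratio by $O(\mu)$.

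By Koenigs' theorem [9], $\psi$ is analytic near 0, with $\psi'(0)=1$ and $\psi\circ\Gamma=p\psi$. This identity makes $\psi$ analytic with $\psi'>0$ on all of $[0,\tau)$. It also gives $\psi''(0)=\Gamma''(0)/(p-p^2)$.

To first order all signals are proportional to $\Delta$, so their ratios say nothing about its value. The network must read $\Delta$ from a second-order effect. Let $\nu\in\{1,2\}$ equal shifters in series feed a chain of attenuators, and put $S(y)=\psi(\nu d(y))$. We claim that $\chi$ and $\nu$ can be chosen so that

$$S''(0)=\nu^2\psi''(0)d'(0)^2+\nu d''(0)\ne0.\tag{8}$$

One of the two values of $\nu$ works unless $d''(0)=\Gamma''(0)=0$. By (4), $d''(0)=0$ only if $U''(\tau')=U''(\tau)$. Outside this case, and in particular for $U_b$, we take a gate with two inputs and $\chi=\frac12$.

In the remaining case, let $\xi$ be the attenuator's phase just after the first group of pulses. Then

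$$U(\xi)=U(\tau+\Gamma-y)-\chi w,\qquad U(\xi+y)-(1-\chi)w=U(\tau'+\Gamma).$$

Differentiating once and twice at $y=0$ gives $U'(\xi)=pU'(\tau')+(1-p)U'(\tau)$ and

$$[U'(\tau')-U'(\tau)]\,\Gamma''(0)=U''(\xi)\Big[1-2(1-p)\frac{U'(\tau)}{U'(\xi)}\Big]-p^2U''(\tau')+(1-p)^2U''(\tau).$$

As $\chi$ runs from 0 to 1, so does $p$. At $p=\frac12$ the last two terms cancel, and the first is nonzero because $U'(\xi)>U'(\tau)$. A nearby rational $\chi$ proves (8).

Consequently, with the appropriate sign,

$$\sigma(\Delta)=\pm\Big[\frac{S(\Delta)}{S(\Delta/2)}-2\Big]$$

is analytic with $\sigma(0)=0$ and $\sigma'(0)>0$. Fix a small $\Delta_0<w$, with $\Delta_0/w$ rational, such that $\sigma'>0$ and $\sigma\le1$ on $[0,\Delta_0]$ and $2d(\Delta_0)<\tau/4$. It suffices to work on this interval, since multiplying $J$ by $\Delta_0/w$ stretches it to $[0,w]$.

We can now state the general construction. A *program* starts from the variables $\sigma$ and 1. Each of its $q$ instructions forms $X+Y$, $X-Y$ or $|X|$ from earlier variables. It has outputs $P_1,\dots,P_n$, where $n\le q$, and we require $P_l\ge1$ for $\sigma\in[0,1]$. Its *size* $M$ is the number of stored variables, summed over the instructions.

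**Proposition.** *Fix $\tau_1\in(0,\tau)$, on which the constants below may depend. There are $\kappa,\omega\in(0,1)$ and $B_0$ with the following property. Given a program and integers $j$ and $m\ge B(q+|j|)$, put*

$$Q_l(\Delta)=K\,S(\Delta/2)\,P_l(\sigma(\Delta)),\qquad K=\kappa^{q+2}\omega^{\lceil\log_2n\rceil}p^{-j}.$$

*There is a network of at most $Bn(M+m)$ oscillators, with marked oscillators $0,\dots,n$, such that for $0<\Delta\le\Delta_0$:*

*(i) If all $Q_l\le\psi(\tau_1)$, a pattern exists and $x_0-x_l=\psi^{-1}(Q_l)+O(e^{-cm})$. Its extent is at most $\max_l(x_0-x_l)+2d(\Delta)+O(e^{-cm})$.*

*(ii) If some $Q_l>B_0$, there is no pattern.*

To prove this, we first build a layered module that runs the program at a very small amplitude. It is driven by one relay, whose corrected phase we call 0, and we assume $|\mu|\le1/m$. Two lines, each of $\nu$ shifters followed by $m$ attenuators, use $J=\frac12$ and $J=1$ in their shifters. By (7) they produce

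$$\alpha_1=p^mS(\Delta/2)\,[1+O(\zeta)],\qquad \alpha_2=p^mS(\Delta)\,[1+O(\zeta)],\qquad \zeta=\lambda^m+m|\mu|.\tag{9}$$

Fix a rational $\bar p$ with $p<\bar p<p^{2/3}$ and a large integer $B_1$. Shifters in the $t$th subsequent layer will have $J=\pm B_1^t\bar p^{\,m}$. Gates only average, so by induction the phases entering that layer are $O(B_1^{t-1}\bar p^{\,m}\Delta)$, with a constant independent of $B_1$. For large $B_1$, a shifted signal therefore lies ahead of, or behind, every unshifted signal of its layer. This lets us impose an order of arrival on the inputs of a gate.

For the moment, drop the error term in (5). We write $\simeq$ for equality up to an additive term that does not depend on the inputs. A two-input gate whose first input has been shifted ahead computes $L(x,y)\simeq\theta x+(1-\theta)y$, with a fixed $\theta\in(0,1)$. As in von Neumann's way of making a biased coin fair, the two weights can be equalized:

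$$\Sigma(x,y):=L\big(L(0,x),L(y,0)\big)\simeq\omega\,(x+y),\qquad\omega=\theta(1-\theta).$$

Next, feed the gate (6) with $x$, $y$ and shifted copies of 0, chosen so that $x$ and $y$ occupy ranks $n_*$ and $n_*+1$. It computes

$$Z(x,y)\simeq a_+(x+y)+a_-|x-y|,\qquad a_\pm=\tfrac12(\pi_{n_*}\pm\pi_{n_*+1}),\qquad a_-\ne0.$$

Shifting $x$ or $y$ ahead in an earlier layer gives the linear versions $Z_\pm(x,y)\simeq a_+(x+y)\pm a_-(x-y)$.

We represent each variable by the difference of a pair of phases $(x,x')$. Exchanging the two members negates it. The pair $(\Sigma(x,y),\Sigma(x',y'))$ adds two variables and multiplies the result by $\omega$. Adding the pair $(0,0)$ copies a variable with the same factor. The pairs

$$\Big(\Sigma\big(Z(x,x'),Z(x,x')\big),\ \Sigma\big(Z(x,x),Z(x',x')\big)\Big),$$

$$\Big(\Sigma\big(Z_+(x,0),Z_-(x',0)\big),\ \Sigma\big(Z_+(x',0),Z_-(x,0)\big)\Big)$$

have differences $2\omega a_-|x-x'|$ and $2\omega a_-(x-x')$. If $a_-<0$ we exchange their members. In all these pairs the additive terms cancel exactly, because both members use the same elements in the same layers.

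Each instruction is executed in two stages. The first adds, subtracts or copies, and the second takes an absolute value or copies. All stored variables thus acquire the same factor $\kappa=2\omega^2|a_-|$. On the scale $\alpha_1$, the pairs $(\alpha_1,0)$ and $(\alpha_2,0)$ represent $1$ and $\alpha_2/\alpha_1$. Two preliminary instructions form $\sigma+O(\zeta)$, and then the program is run.

The module ends in a binary tree of $\Sigma$ elements of depth $\lceil\log_2n\rceil$, with 0 at unused leaves. We make $n+1$ copies of it. In copy 0 the leaves receive the first members of the $n$ output pairs. Copy $l\ge1$ differs only in that leaf $l$ receives the second member of its pair. Let $u_l(\mu)$ be the corrected phase at the top of the tree in copy $l$, relative to its driving relay. Then

$$u_0-u_l=\kappa^{q+2}\omega^{\lceil\log_2n\rceil}\alpha_1P_l(\sigma+O(\zeta))+O\big(B^q\bar p^{\,m}\Delta\,(\bar p^{\,m}+|\mu|)\big).\tag{10}$$

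The last term restores the errors in (5). Indeed, all phases after the two lines are $O(B^q\bar p^{\,m}\Delta)$. Shifts and rank-weighted averages do not expand the maximum norm, so the errors merely add over $O(q)$ layers.

The difference (10) is exponentially small, and further averaging cannot amplify it. We therefore turn it into a mismatch between weakly linked rings. The driving relays are the marked oscillators $0,\dots,n$. The top of copy 0 is fed back to oscillator 0 through a chain of relays. For $l\ge1$, oscillator $l$ is fed by a chain of $m+j$ attenuators. Their reference is the top of copy $l$, and their initial signal is the top of copy 0. All rings have the same number $D$ of layers. Oscillator 0 is a root, and the network has the stated size.

Ring 0 receives no outside input, and it closes if

$$u_0(\mu)+D\mu=0.\tag{11}$$

Since $|u_0|\le B^q\bar p^{\,m}$ for $|\mu|\le1/m$, the intermediate value theorem gives a solution with $|\mu|\le B^q\bar p^{\,m}$. This is a pattern of ring 0. By uniqueness, it fixes the period of any pattern of the whole network. At that period, (3) determines each phase in a module uniquely from its inputs, so (10) holds in any such pattern.

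Insert this $\mu$ into (9) and (10). We have $P_l\ge1$, the Lipschitz constant of $P_l$ is at most $2^q$, $S(\Delta/2)\ge c\Delta$, and $\bar p^{\,2}<p^{4/3}$. For $m\ge B(q+|j|)$ it follows that

$$u_0-u_l=p^{m+j}Q_l\,[1+O(e^{-cm})]>0.\tag{12}$$

The lead of the top of copy 0 over the top of copy $l$ is $r_l=x_0-x_l+u_0-u_l$. Ring $l$ closes if $u_l+\Gamma_\mu^{m+j}(r_l)+D\mu=0$. By (11) this means

$$\Gamma_\mu^{m+j}(r_l)=u_0-u_l.\tag{13}$$

Periodicity thus inverts the attenuation.

If $Q_l\le\psi(\tau_1)$, then (7), (12) and continuity give a solution $r_l=\psi^{-1}(Q_l)+O(e^{-cm})$. All arrival times lie in $(0,2\tau)\subset(0,1)$, so we have a pattern. Up to $O(e^{-cm})$, each module leads its marked oscillator by between 0 and $2d(\Delta)$, and each connecting attenuator lies between two module tops. This proves (i).

Conversely, suppose a pattern exists. By (2), $|r_l|<T\le B$. Each attenuator averages its inputs, so it preserves the sign of the lead and shrinks it by a fixed factor. The lead remaining after the chain must equal $u_0-u_l>0$, so $r_l>0$. After a bounded number of attenuators the lead is below $\tau/2$. Then (7) gives $u_0-u_l\le Bp^{m+j}$, and (12) bounds $Q_l$ by a constant. This proves (ii) and completes the proof of the proposition.

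To obtain Theorem 1, take $\tau_1$ between $\max\gamma_l$ and $\tau$. Choose $\Delta_1\le\Delta_0$ with $2d(\Delta_1)<\delta/4$. After rescaling $J$, we may regard the $\gamma_l$ as functions on $[0,\Delta_1]$. Changing them by at most $\delta/4$, we may assume that they vanish near 0. Then $\psi(\gamma_l(\Delta))/S(\Delta/2)$ is a continuous nonnegative function of $\sigma$, which we continue as a constant up to $\sigma=1$.

Approximate these functions uniformly by positive piecewise linear functions with rational breakpoints and values. These have the form $P_l/E$, with one integer $E$ and a program whose outputs are at least 1. It remains to adjust the gain. Let $a$ be a large integer. Append a multiplication of all outputs by an integer in $[a,a/p+1]$, padded to a length independent of that integer. We can choose $j$ and this integer so that its product with $K$ is within a factor $1+1/a$ of $1/E$. For large $m$, part (i) proves Theorem 1.

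For Theorems 2 and 3 we take $\tau_1=\tau/2$ and use the programs

$$y_0=|2^h\sigma-1|-|2^h\sigma-2|,\qquad y_{i+1}=2|y_i|-1.\tag{14}$$

All $y_i$ lie in $[-1,1]$. As $\sigma$ runs through $[2^{-h},2^{1-h}]$, the variable $y_0$ crosses $[-1,1]$ once and $y_v$ crosses it $2^v$ times. For $h$ at least some constant $h_0$, this sweep occurs inside $(0,\Delta_0)$. During it, both $\Delta$ and $S(\Delta/2)$ lie between $c2^{-h}$ and $B2^{-h}$.

For Theorem 2 set $h=h_0$, and choose $j=O(q)$ so that

$$p\,\psi(\tau/2)\le3KS(\Delta_0/2)\le\psi(\tau/2).$$

Take $m$ to be a large constant multiple of $q$. Whenever all outputs are at most 3, part (i) gives a pattern of extent below $\tau$. During the sweep, $KS(\Delta/2)\ge c$.

For (a), use $P_1=2+y_v$ and $P_2=2-y_v$. This program has size $O(v)$. At the points where $y_v=\pm1$, the difference $x_2-x_1$ has that sign and magnitude at least $c$.

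For (b), use $P_1=1+A(1+y_{v+2})$, with a large constant integer $A$. A pattern exists where $y_{v+2}=-1$. By (ii), none exists where $y_{v+2}=1$ during the sweep.

For (c), let $g=\lceil\log_2 2n\rceil$ and $P_l=2+y_{(l-1)g}$. Each of the $2^g$ equal subintervals of $[-1,1]$ is mapped onto $[-1,1]$ by $g$ iterations of (14). The $n$ selected iterates can therefore be placed in any prescribed subintervals. Using nonadjacent ones realizes each order with gaps at least $c/n$, which exceed the error in (i). The program has size $O(n^2\ln n)$. This proves Theorem 2.

The same sweep makes the disorder strength search through truth assignments. Take a 3-SAT formula in $v$ variables, and represent its literals by $\pm y_0,\dots,\pm y_{v-1}$. For each clause, sum $X+|X|$ over its literals $X$. Combine these sums successively by $X+Y-|X-Y|=2\min(X,Y)$, and call the result $F\ge0$.

If the formula is unsatisfiable, some clause sum vanishes at every $\sigma$, so $F\equiv0$. If it is satisfiable, start from $y_v=0$ and solve (14) backwards, $y_i=\pm(1+y_{i+1})/2$, with the signs of a satisfying assignment. By induction, both $|y_i|$ and $1-|y_i|$ are at least $2^{i-v}$ for $i<v$. Hence $F\ge2^{-v}$ at some point of the sweep.

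Let $h$ be the size of the part of the program that computes $F$ from $y_0$, plus a large constant. In particular $h\ge v$. Use the single output $P_1=1+2^{6h}F$, padded to $q=9h$ instructions. The total size is $O(h)$. Fix a rational $\eta$ with $\frac18<\kappa^9p^{-\eta}<\frac12$, and set $j=\lfloor\eta h\rfloor$. Then $2^{-3h}\le K\le2^{-h}$. With $m$ a large constant multiple of $h$, the network has $N=O(h)$ oscillators.

For an unsatisfiable formula, $Q_1\le B2^{-h}$ throughout, so a pattern always exists. For a satisfiable formula,

$$Q_1\ge2^{-3h}\cdot c\,2^{-h}\cdot2^{6h}\cdot2^{-h}>B_0$$

at some $\Delta\le B2^{-h}$. After rescaling $J$, these alternatives are $\Delta_c=w$ and $\Delta_c\le e^{-cN}$. The entries of $J$ are rationals with $O(h)$ digits. Writing down the network requires only finitely many fixed rational constants of the model, so the reduction takes polynomial time. This proves Theorem 3.

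Why does the leaky integrate-and-fire model escape? Put $I=1/(1-e^{-\beta})$, $W_{ij}=-\varepsilon_{ij}$ and $z_i=e^{-\beta x_i}$. Integrating the linear equation for the potential turns $\Theta_i=T$ into

$$Wz=\Lambda z,\qquad (I-1)e^{\beta T}=I+e^{\beta\tau}\Lambda.\tag{15}$$

A positive solution $z$ is a pattern exactly when, on every connection,

$$z_i<e^{\beta\tau}z_j,\qquad (I-1)z_j<Ie^{-\beta\tau}z_i+\sum_{l:\,z_l<z_j}W_{il}z_l.\tag{16}$$

These inequalities say that the pulse arrives after the reset and finds the receiver below threshold.

The roots form a strongly connected set with no outside input. So $\Lambda$ is the Perron eigenvalue of their block of $W$, and it is analytic in $\Delta$ on $[0,w)$. Let $Y$ be the column of the adjugate of $\Lambda-W$ that belongs to one root. Its entries are polynomials in $(\Delta,\Lambda)$ of degree below $N$, and $WY=\Lambda Y$. If a positive $z$ exists, the matrix $W_{ij}z_j/(\Lambda z_i)$ is stochastic, with the roots as its only closed class. Then $\Lambda$ is simple and $Y$ is a positive multiple of $z$. A pattern therefore exists exactly when $Y$ is positive and satisfies (16).

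The analytic arc $(\Delta,\Lambda(\Delta))$ lies on one irreducible component of the curve $\det(\Lambda-W)=0$, which has degree at most $N$. By Bézout's theorem, a polynomial of degree at most $N$ either vanishes along the whole arc or has at most $N^2$ zeros on it. Applied to $Y_i-Y_j$, this bounds the number of exchanges of one pair. The polynomials $Y_i$ and $Y_i-Y_j$ together cut the arc into $O(N^4)$ pieces. On each piece, (16) consists of at most $2N^2$ fixed polynomial inequalities, which cut it into $O(N^4)$ further pieces.

For rational data, both subdivisions are computed in polynomial time by cylindrical algebraic decomposition of the $(\Delta,\Lambda)$ plane [10]. The left endpoint of the first piece without a pattern is $\Delta_c$. This proves Theorem 4(c).

Finally, for $U_b$ a pulse multiplies $\phi+1/(e^b-1)$ by $e^{b\varepsilon}$. Hence

$$\Theta=1+\sum_{n=1}^k(E_{n+1}-E_n)\Big(s_n+\frac1{e^b-1}\Big),\qquad E_n=\exp\Big(b\sum_{l\ge n}\varepsilon_l\Big).$$

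If in-degrees are at most $k$, there are at most $(k!)^N$ choices of arrival orders. For each choice, the equations $\Theta_i=T$ with $x_1=0$ form a linear system. It is nonsingular by the maximum argument used for uniqueness. The entries of each row are linear combinations of at most $k+1$ exponentials in $\Delta$.

By Cramer's rule, each phase comparison, and each condition on an arrival time or on the phase before an arrival, is a sign condition on a sum of at most $B(k+1)^N$ real exponentials. By Rolle's theorem, such a sum vanishes identically or has fewer real zeros than terms. Summing over the $O(N^2)$ conditions and all arrival orders proves Theorem 4(b).

In summary, within this class of inhibitory networks, the picture of a fixed firing order and a single transition admits no general theorem. For the oscillators simulated in [4], with at most two inputs each, the largest possible number of reorderings or returns of the pattern is $e^{\Theta(N)}$. Their critical disorder always lies between $e^{-BN}$ and $w$, and it is NP-hard to distinguish exponentially small values from the top of this range. The same hardness holds at bounded in-degree for every admissible $U$ except $U_{\rm IF}$.

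Exponentially long solution paths are known in parametric linear programming [11], and NP-hard robustness questions are known for matrices with many independently uncertain entries [12]. Here both phenomena arise from one scalar parameter, although the pattern is unique and stable wherever it exists. The results concern the worst case. Our networks contain exponentially small entries of $J$ and exponentially weak effective links, so they do not contradict the random-network simulations of [4]. Nor do we determine which state replaces a lost pattern. Unless P = NP, an efficient theory of the critical disorder for these oscillators must use properties of the network, such as randomness or fast relaxation, beyond the self-consistency equations themselves.

---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] U. Ernst, K. Pawelzik, and T. Geisel, Phys. Rev. Lett. **74**, 1570 (1995).

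[3] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002); M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008).

[4] M. Denker, M. Timme, M. Diesmann, F. Wolf, and T. Geisel, Phys. Rev. Lett. **92**, 074103 (2004), arXiv:cond-mat/0309103.

[5] R.-M. Memmesheimer and M. Timme, Phys. Rev. Lett. **97**, 188101 (2006); Physica D **224**, 182 (2006).

[6] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008).

[7] W. Maass, Neural Comput. **9**, 279 (1997).

[8] M. Telgarsky, *Benefits of depth in neural networks*, in Proc. 29th Conference on Learning Theory (2016).

[9] If $\Gamma$ is holomorphic near 0, with $\Gamma(0)=0$, $p=\Gamma'(0)$ and $0<|p|<1$, then $p^{-m}\Gamma^m$ converges uniformly near 0 to a holomorphic $\psi$ with $\psi'(0)=1$ and $\psi\circ\Gamma=p\psi$. See J. Milnor, *Dynamics in One Complex Variable*, 3rd ed. (Princeton University Press, 2006), §8.

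[10] For a fixed number of variables, a cylindrical decomposition into cells on which given rational polynomials have constant signs can be computed in time polynomial in their number, degrees and coefficient lengths. See G. E. Collins, Lect. Notes Comput. Sci. **33**, 134 (1975); S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, 2006), Ch. 11.

[11] K. G. Murty, Math. Program. **19**, 213 (1980).

[12] S. Poljak and J. Rohn, Math. Control Signals Syst. **6**, 1 (1993).
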